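# Bayes Learning Curves for Wide Random Threshold Nets in the Limit of Large Depth

Claude

*Autonomous unpublished manuscript*

A feedforward net with $n$ inputs, $d$ hidden layers of $n$ units, and one output has about $dn^2$ weights. We study the number of examples needed to learn such a net when its inputs and weights are Gaussian and it has no biases. The squashing function may be any odd, bounded, nondecreasing function with a jump, such as a sharp threshold. In the limit where first $n$ and then $d$ tends to infinity, the sample size for Bayes optimal learning is of order $2^dn^2$. We determine the limiting learning curve on this scale. For finitely many outcomes, any bounded loss, and $\alpha2^dn^2$ examples, it is given by a one-variable minimization, for all but countably many $\alpha$. For noise-free classification, its tail is that of a single perceptron with $2^{d+1}n^2$ weights. The main tool is a formula for the correlation of two typical nets that remains valid when the weights of one depend arbitrarily on those of the other.

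## 1. INTRODUCTION

Haussler (1992) bounded the sample size needed to train a feedforward net. He took his bounds as support for the rule of thumb that this size is roughly proportional to the number $W$ of weights. For nets of $N$ sharp threshold units, his Theorem 13 gives order $W\log N$ at fixed accuracy, whatever the depth. He also suggested that a Bayesian analysis might supply more realistic estimates, and noted that none was available for classes as rich as these.

One might expect the Bayesian answer to be of order $W$, since the examples of Maass (1994) that force the logarithm use specially constructed weights. We show that it is not. For wide random threshold nets, each further layer asymptotically doubles the sample size, although it adds only $n^2$ weights. We obtain the whole limiting learning curve, including its constants.

### 1.1. The Learning Problem

Let $\zeta,\xi$ be independent standard normal variables. Fix a squashing function $\sigma$ that is odd, bounded, nondecreasing, and **discontinuous**, scaled so that $\mathbf E\sigma(\zeta)^2=1$. The net computes
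$$h_0=x,\qquad u_\ell=\Theta_\ell h_{\ell-1},\qquad h_\ell=\sigma(u_\ell)\quad(1\le \ell\le d),\qquad f(x)=u_{d+1}=\Theta_{d+1}h_d .$$
Here $\Theta_1,\dots,\Theta_d$ are $n\times n$ matrices and $\Theta_{d+1}$ is a row vector. Under the prior, all the weights, denoted collectively by $\theta$, are independent $N(0,1/n)$.

An example consists of an instance $x\sim N(0,I_n)$ and an outcome $y$ drawn from $Q(\cdot\mid f(x))$. The outcome space $Y$ is finite, and each $Q(y\mid\cdot)$ is continuous almost everywhere. The choice $y=\operatorname{sign}f(x)$ is noise-free classification. Other choices give label noise or logistic regression.

As in Haussler's model, the learner chooses an action $a$ from an arbitrary set and suffers a bounded loss $l(y,a)$. The *Bayes risk* $R(m)$ is the least expected loss on a new example that can be achieved after seeing a sample $S_m$ of $m$ examples. The expectation includes the prior, and the learner may use any decision rule. We write $I(m)$ for the mutual information between $\theta$ and $S_m$.

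### 1.2. Summary and Discussion of the Results

Let $\psi(q)$ be the expectation of $\sigma(z)\sigma(z')$ for standard normal $z,z'$ with correlation $q$. It is an increasing bijection of $[0,1]$. Writing $\psi^k$ for its iterates, define
$$\Phi(q)=\lim_{k\to\infty}2^{-k}\ln\frac1{1-\psi^{-k}(q)},\qquad 0\le q<1.$$
For sharp thresholds, $\psi^{-1}(q)=\sin(\pi q/2)$.

Next imagine a learner who knows a part $g=\sqrt q\,\xi$ of the output $g+\sqrt{1-q}\,\zeta$. This learner's forecast of the outcome is
$$Q_q(y\mid g)=\mathbf E_\zeta\, Q(y\mid g+\sqrt{1-q}\,\zeta).$$
With $H$ denoting entropy, put
$$J(q)=\mathbf E\,H\big(Q_q(\cdot\mid\sqrt q\xi)\big)-\mathbf E\,H\big(Q(\cdot\mid\zeta)\big),\qquad 
r(q)=\mathbf E\inf_a\sum_yQ_q(y\mid\sqrt q\xi)\,l(y,a).$$
We write $X\leadsto c$ to mean $\lim_{d\to\infty}\limsup_{n\to\infty}|X-c|=0$.

**THEOREM 1.** *Under the assumptions of Section 1.1, let $m=\lfloor\alpha2^dn^2\rfloor$ with $\alpha>0$ fixed. Then*
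$$\frac{I(m)}{2^dn^2}\ \leadsto\ F(\alpha):=\min_{0\le q<1}\{\Phi(q)+\alpha J(q)\}.$$
*For all $\alpha$ outside a countable set, the minimizer $q(\alpha)$ is unique, and for every bounded loss*
$$R(m)\ \leadsto\ r(q(\alpha)).$$

**COROLLARY 1.** *For $\sigma=\operatorname{sign}$ and noise-free classification, the limiting error probability is $\varepsilon(\alpha)=\pi^{-1}\arccos\sqrt{q(\alpha)}$, outside the same countable set. It satisfies*
$$\tfrac12-\varepsilon(\alpha)\asymp\alpha^{\beta}\quad(\alpha\to0),\qquad \varepsilon(\alpha)\sim\frac{2c_*}{\alpha}\quad(\alpha\to\infty),$$
*where $\beta=\ln(\pi/2)/(2\ln(4/\pi))\approx0.935$, and $c_*\approx0.442$ is defined in Section 6.*

Opper and Haussler (1991) found the tail $c_*P/m$ for a perceptron with $P$ weights. By this standard the deep net has $2^{d+1}n^2$ effective parameters. The jump in $\sigma$ is responsible: for a Lipschitz squashing function, $O(d^2n^2)$ examples suffice (Section 5.1). There is no conflict with the bound $W\log N$, because the width tends to infinity first.

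The closest earlier work concerns the same model of a random target net.

- Cui, Krzakala, and Zdeborová (2023) predicted that, with order $n$ examples, the net is equivalent to a noisy single-layer model. Camilli *et al.* (2025) proved this for smooth odd activations.
- With order $n^2$ examples, Maillard *et al.* (2024) treated one hidden layer of quadratic units.
- Barbier *et al.* (2025) treated deeper nets in that regime by the nonrigorous replica method. For three or more hidden layers they assume that the activation has no linear Hermite component, which excludes every nonconstant monotone squashing function.
- Jeon, Zhu, and Van Roy (2022) gave upper bounds for random ReLU nets that are roughly linear in $W$.

These results give neither the exponential scale nor the curve of Theorem 1.

### 1.3. Overview of Methods Used

A discontinuous layer turns a mean square perturbation $t$ into one of order $\sqrt t$, an effect that goes back to Amari (1974). This suggests that the first layer must be known to about $2^d$ digits, the second to half as many, and so on. Revealing these digits gives the upper bound on information. That step is a rate-distortion argument like those of Jeon *et al.*, combined with the information gains of Haussler, Kearns, and Schapire (1994).

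The lower bound must exclude nets whose errors in different layers cancel. Such nets could matter even if their prior probability were as small as $\exp(-2^dn^2)$, so an analysis of independent nets is insufficient. We derive a correlation formula for *every* pair of typical nets.

To do so we expand each unit over trees, as is done for iterative algorithms by Jones and Pesenti (2024). We bound the resulting tensors by composing operators, in the manner of Mingo and Speicher (2012). Different trees are then nearly orthogonal because their tensors have low rank across different cuts. Ranks are used in a similar way to identify evolutionary trees (Eriksson, 2005). Our normal approximation is the vanishing-contraction argument of Nualart and Peccati (2005).

### 1.4. Organization of the Paper

Section 2 studies $\Phi$. Section 3 gives the correlation formula, and Section 4 uses it to bound the prior probability of imitating a given net. Sections 5 and 6 prove Theorem 1 and Corollary 1. Section 7 concludes. Two technical proofs are in the Appendix.

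### 1.5. Notational Conventions

Logarithms are natural. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a matrix. For functions of $x$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Gaussian measure.

Put $x_\rho=\rho x+\sqrt{1-\rho^2}\,x'$, with $x'$ an independent copy of $x$. The smoothing operator $T_\rho f(x)=\mathbf E[f(x_\rho)\mid x]$ is self-adjoint, and $T_\rho^2=T_{\rho^2}$.

Outside the Appendix, $c$ and $C$ are positive constants depending only on $\sigma$. The symbol $o(1)$ refers to $n\to\infty$ with $d$ fixed, and is uniform over the nets in question. We often use *Schur's test*: a matrix whose absolute row and column sums are at most $s$ has norm at most $s$.

## 2. THE COST OF PRECISION

Expand $\sigma$ in the Hermite polynomials $H_k$. Only odd $k$ occur, and $\psi(q)=\sum p_kq^k$ with $p_k\ge0$ and $\sum p_k=1$. Put $\mu=\mathbf E\zeta\sigma(\zeta)$ and $p=p_1=\mu^2$. Since $\sigma$ is bounded, $p<1$. Thus $\psi$ is convex on $[0,1]$ and $\psi(q)<q$ on $(0,1)$. Write $L(q)=-\ln(1-q)$.

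**LEMMA 1.** *The ratio $(1-\psi(1-t))/\sqrt t$ has a finite positive limit as $t\downarrow 0$. The function $\Phi$ is a continuous, strictly increasing bijection from $[0,1)$ to $[0,\infty)$, with $\Phi\circ\psi=\Phi/2$. The difference $\Phi-L$ is bounded and has a limit at $1$.*

*Proof.* For $z,z'$ with correlation $1-t$,
$$2(1-\psi(1-t))=\mathbf E(\sigma(z)-\sigma(z'))^2=\iint\Pr(a\text{ and }b\text{ lie between }z\text{ and }z')\,d\sigma(a)\,d\sigma(b).$$
The midpoint and half-difference of $z,z'$ are independent normals with variances $1-t/2$ and $t/2$. So the probability divided by $\sqrt t$ is uniformly bounded. It tends to zero if $a\ne b$, and to a positive limit if $a=b$. The measure $d\sigma$ has an atom, and dominated convergence gives the first claim.

It follows that $E(q)=L(\psi^{-1}q)-2L(q)$ is bounded and has a limit at $1$. Since
$$\Phi(q)=L(q)+\sum_{k\ge0}2^{-k-1}E(\psi^{-k}q),$$
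only strict monotonicity remains to be proved.

For $0<q<q'<1$, put $\Delta_k=L(\psi^{-k}q')-L(\psi^{-k}q)>0$. By convexity, $(1-\psi(q))/(1-q)$ is nondecreasing, so $\Delta_k$ is nondecreasing. Both backward orbits tend to $1$, so $\Delta_{k+1}-2\Delta_k\to0$. Hence $\Delta_k\to\infty$. As $\Phi-L$ is bounded, $\Phi(\psi^{-k}q')>\Phi(\psi^{-k}q)$ for some $k$. Therefore $\Phi(q')>\Phi(q)$. ∎

We also need the nonlinear part of $\sigma$,
$$\varphi(z)=\frac{\sigma(z)-\mu z}{\sqrt{1-p}},$$
whose correlation function is $\psi_*(q)=\sum_{k\ge3}p_k^*q^k$, where $p_k^*=p_k/(1-p)$. For $0\le t\le1$ and $k\ge3$ we have
$$\min(kt,1)\le2\big(1-(1-t)^k\big),\qquad 1-(1-t)^k\le3\big(1-(1-t)^{k-2}\big).$$
Lemma 1 therefore gives
$$\sum_kp_k^*\min(kt,1)\le C\sqrt t,\qquad \sum_kp_k^*(1-t)^{k-2}\le1-c\sqrt t. \tag{1}$$

## 3. THE CORRELATION OF TWO NETS

We regard the inputs as the units of layer $0$, and the output $o$ as the only unit of layer $d+1$. Let $e_r=x_r$ for an input unit $r$, and $e_r=\varphi(u_r)$ for a hidden unit. Substituting $h_\ell=\mu u_\ell+\sqrt{1-p}\,e_\ell$ repeatedly gives
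$$u_i=\sum_rB_{ir}e_r .$$
The block of $B$ with rows in layer $\ell$ and columns in layer $\lambda$ is zero unless $\lambda<\ell$. In that case it is $\kappa_{\ell\lambda}P_{\ell\lambda}$, where
$$P_{\ell\lambda}=\Theta_\ell\cdots\Theta_{\lambda+1},\qquad \kappa_{\ell0}=\mu^{\ell-1},\qquad\kappa_{\ell\lambda}=\mu^{\ell-1-\lambda}\sqrt{1-p}\quad(\lambda\ge1).$$
Note that $\sum_\lambda\kappa_{\ell\lambda}^2=1$.

**DEFINITION 1.** A net is *incoherent* if the following hold.

1. $\|\Theta_\ell\|\le3$ for every $\ell$.
2. Every entry of every $P_{\ell\lambda}$ is at most $n^{-0.45}$ in absolute value.
3. For each $\lambda$, the Gram matrix of all rows of all $P_{\ell\lambda}$ with $\ell>\lambda$ is entrywise within $n^{-0.45}$ of the identity.
4. In each row of each $\Theta_\ell$, any set of at least $2^{-d}n$ entries has sum of squares at least $8^{-d}/32$.

For such a net, $\|B\|\le C^d$ and each row $B_i$ has length $1+o(1)$.

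We approximate the units by polynomials. Fix a large integer $D$. Let $\varphi_D=\sum_{3\le k\le D}a_kH_k$ be the Hermite truncation of $\varphi$, rescaled to unit variance, and let $\psi_D(q)=\sum_k k!\,a_k^2q^k$. Define
$$\bar u_i=\sum_rB_{ir}\bar e_r,\qquad \bar e_r=x_r\ \ (r\text{ an input}),\qquad \bar e_r=\sum_ka_k\bar u_r^{\diamond k}\ \ (r\text{ hidden}).$$
Here $\diamond$ is the Wick product, recalled in Section 8.1.

Now take two nets, and mark the objects of the second by primes. For $0\le\rho\le1$, define matrices $K=K(\rho)$ and $M=M(\rho)$ by
$$K=BMB'^{\top},\qquad M_{ij}=\begin{cases}\rho\,1_{i=j}&i,j\text{ both inputs},\\ \psi_D(K_{ij})&i,j\text{ both hidden},\\0&\text{otherwise.}\end{cases}\tag{2}$$
This is a recursion, since the rows of $K$ in layer $\ell$ involve only the rows of $M$ in earlier layers.

In the next three statements $D$ is fixed, and implied constants may depend on $\sigma$, $d$, and $D$. Entrywise powers satisfy $\|X^{\circ k}\|\le\|X\|^k$, so (2) gives $\|K\|=O(1)$.

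**THEOREM 2.** *For any two incoherent nets, and any non-input units $i,j$,*
$$\langle\bar u_i,T_\rho\bar u'_j\rangle=K_{ij}(\rho)+O(n^{-0.4}).$$

The proof is in Section 8.1. No relation between the two nets is assumed.

**LEMMA 2.** *When the two incoherent nets coincide, $K_{ij}=c_\ell1_{i=j}+O(n^{-0.45})$ for $i$ in layer $\ell$. Here $c_1=\rho$ and $c_{\ell+1}=pc_\ell+(1-p)\psi_D(c_\ell)$.*

*Proof.* Suppose this holds for all pairs of units below layer $\ell$. On these units, the off-diagonal row and column sums of $|M|$ are at most $O(n^{-0.45})\|K\|^2$, because $|\psi_D(z)|\le|z|^3$ on $[-1,1]$. Thus this part of $M$ is within $O(n^{-0.45})$, in norm, of the diagonal matrix with entries $\rho$ on layer $0$ and $\psi_D(c_\lambda)$ on layer $\lambda$. Substitute this into (2) and use condition 3. ∎

For a hidden unit $i$ of the first net, define its *gap*
$$\delta_i=1-\min\{1,\ \max_{j\text{ hidden}}|K_{ij}|\}.$$
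The gap is small when the second net contains a near copy of the unit, up to sign.

**LEMMA 3.** *For any two incoherent nets, $|K_{ij}|\le1+o(1)$. All absolute row and column sums of $M$ are at most $1+o(1)$. For hidden $i$, more precisely,*
$$\sum_j|M_{ij}|\le\sum_k k!\,a_k^2(1-\delta_i)^{k-2}+o(1).$$

*Proof.* By Theorem 2 and Lemma 2 with $\rho=1$, the polynomials $\bar u_i$ of either net have Gram matrix entrywise within $O(n^{-0.4})$ of the identity. Cauchy–Schwarz gives the first claim.

The entries of row $i$ with $|K_{ij}|\le n^{-0.1}$ contribute at most $n^{-0.1}\|K\|^2=o(1)$ to the row sum. There are $O(n^{0.2})$ other entries. The corresponding functions $\bar u'_j$ have a Gram matrix of norm $1+O(n^{-0.2})$. Hence, by Theorem 2, the sum of $K_{ij}^2$ over those entries is at most $1+o(1)$.

Since $\psi_D(z)/z^2$ is increasing for $z\ge0$, the stated row bound follows. Columns are treated in the same way. Input rows and columns sum to $\rho$. ∎

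We can now return to the actual outputs.

**LEMMA 4.** *For each $d$ one can choose $D=D(n)\to\infty$ and a set of incoherent nets, called* regular, *of prior probability $1-o(1)$, such that the following hold for all regular $\theta,\theta'$ and all $\rho\in[0,1]$.*

1. *The conclusions of Lemma 3 remain valid, and $|K_{ij}|\le1+1/D$.*
2. *$\langle f,T_\rho f'\rangle=K_{oo}(\rho)+o(1)$ and $\langle f,T_\rho f\rangle=\psi^d(\rho)+o(1)$.*
3. *The law of $(f(x),T_\rho f(x),f'(x))$ is within $o(1)$, in Prokhorov distance, of the centered normal law with the same covariance.*

The proof is in Section 8.2. From now on $D$ is chosen in this way. By Schur's test, $\|M\|\le1+o(1)$, and so $\|K\|\le C^d$.

## 4. THE PRIOR PROBABILITY OF IMITATING A NET

The function $f-T_\rho f$ is the part of $f$ that is destroyed by perturbing the input. We show that a regular net correlated with this part must reproduce nearly every hidden unit.

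Fix $d$, $0\le\rho<1$, and $0<\epsilon<1$. Put $\tau_\ell=(1-\rho)^{2^{1-\ell}}$, so that $\tau_{\ell+1}=\sqrt{\tau_\ell}$. In this section, gaps are computed from $K(1)$.

**LEMMA 5.** *There is $G\le C^{d^2}/\epsilon$ such that the following holds for large $n$. If two regular nets satisfy $|\langle f-T_\rho f,f'\rangle|\ge\epsilon$, then in each hidden layer $\ell$ fewer than $2^{-d}n$ units have gap at least $G^2\tau_\ell$.*

*Proof.* Let $\Lambda=C^d$, with $C$ large enough for the inequalities below.

First we show that gaps spread upward. Let $\omega_r$ be the absolute sum of row $r$ of $M(1)$. Lemma 3 and (1) give $\omega_r\le1-c\sqrt{\delta_r}+o(1)$ for hidden $r$. For a hidden unit $i$ in layer $\ell+1$, Cauchy–Schwarz applied to (2) gives
$$K_{ij}(1)^2\le(1+o(1))\sum_rB_{ir}^2\omega_r\le1-c\sum_{r\text{ in layer }\ell}(\Theta_{\ell+1})_{ir}^2\sqrt{\delta_r}+o(1).$$
By condition 4 of Definition 1, we obtain the following for each fixed $t>0$ and large $n$.

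> (∗) If at least $2^{-d}n$ units of layer $\ell$ have gap at least $t$, then every hidden unit of layer $\ell+1$ has gap at least $\sqrt t/\Lambda$.

Next we compare the recursions at $1$ and at $\rho$. Let $s_\ell$ be the norm of the rows of $M(1)-M(\rho)$ in layers below $\ell$. Then $s_1=1-\rho$ and $s_\ell\le3$. For $i$ in layer $\ell$,
$$|K_{ij}(1)-K_{ij}(\rho)|\le2s_\ell. \tag{3}$$

For $3\le k\le D$ and $|z|,|z'|\le1+1/D$, factoring $z^k-z'^k$ gives
$$|z^k-z'^k|\le C(z^2+z'^2)\min(k|z-z'|,1).$$
If also $|z|\le1-t$, the factor multiplying $z-z'$ is dominated by a geometric series, and
$$|z^k-z'^k|\le C(z^2+z'^2)\,|z-z'|\min(k,1/t).$$
By (1), the difference $|\psi_D(z)-\psi_D(z')|$ is at most $C(z^2+z'^2)|z-z'|^{1/2}$ in general. In the second case it is also at most $C(z^2+z'^2)|z-z'|/\sqrt t$.

Apply these bounds with $z=K_{ij}(1)$ and $z'=K_{ij}(\rho)$. Using (3), Schur's test, and $\|K\|\le C^d$, we get
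$$s_{\ell+1}\le\Lambda\sqrt{s_\ell}, \tag{4}$$
$$s_{\ell+1}\le\Lambda s_\ell/\sqrt t\quad\text{if every gap in layer $\ell$ is at least }t. \tag{5}$$
Inequality (4) implies $s_\ell\le\Lambda^2\tau_\ell$.

Set $G=8\Lambda^{2d+1}/\epsilon$, and suppose the conclusion fails in layer $\lambda$. Then $t_\lambda:=G^2\tau_\lambda\le1$. Define $t_{\ell+1}=\sqrt{t_\ell}/\Lambda$ for $\ell\ge\lambda$. By (∗), every gap in layer $\ell$ is at least $t_\ell$ for $\lambda<\ell\le d$. Hence
$$\frac{s_{\lambda+1}}{t_{\lambda+1}}\le\frac{\Lambda^3}{G},\qquad \frac{s_{\ell+1}}{t_{\ell+1}}\le\Lambda^2\,\frac{s_\ell}{t_\ell}\quad(\lambda<\ell\le d),$$
the second inequality coming from (5). Since $t_{d+1}\le1$, this gives $s_{d+1}\le\epsilon/8$.

By (3) and Lemma 4, $|\langle f-T_\rho f,f'\rangle|\le\epsilon/4+o(1)$, a contradiction. ∎

**THEOREM 3.** *Fix $d,\rho,\epsilon$ as above, and let $n$ be large. For every regular $\theta'$, the prior probability that $\theta$ is regular and $|\langle f-T_\rho f,f'\rangle|\ge\epsilon$ is at most*
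$$\exp\Big\{-n^2\Big[(1-2^{1-d})\ln\frac1{1-\rho}-Cd^3-d\ln\frac1\epsilon\Big]\Big\}.$$

*Proof.* By Lemma 5, we can select $\lceil(1-2^{-d})n\rceil$ units $i$ in each hidden layer $\ell$, each with a partner $j$ and a sign, such that $\pm K_{ij}(1)\ge1-G^2\tau_\ell$. There are $e^{o(n^2)}$ possible selections. Fix one.

For a selected unit, $\pm K_{ij}(1)=B_i\cdot v$, where $v$ consists of the coordinates of $\pm M(1)B_j'^{\top}$ in layers below $\ell$. Given $\theta'$ and the selection, $v$ depends only on $\Theta_1,\dots,\Theta_{\ell-1}$.

For regular $\theta$, both $|B_i|$ and $|v|$ are at most $1+o(1)$. Hence $|B_i-v|^2\le3G^2\tau_\ell$. The part of $B_i$ in layer $\ell-1$ is row $i$ of $\Theta_\ell$ multiplied by $1$ or $\sqrt{1-p}$. So that row lies in a ball of radius $CG\sqrt{\tau_\ell}$ whose center is determined by the earlier layers.

Bounding the density by its maximum shows that a ball of radius $t$ has $N(0,I_n/n)$ measure at most $(\sqrt e\,t)^n$. Exposing the layers in order, we find that the probability is at most
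$$e^{o(n^2)}\prod_{\ell=1}^d\Big(CG(1-\rho)^{2^{-\ell}}\Big)^{(1-2^{-d})n^2}.$$
The result follows from $(1-2^{-d})^2\ge1-2^{1-d}$ and the bound on $G$. ∎

The event in Theorem 3 is symmetric in the two nets, so their roles may be exchanged.

## 5. INFORMATION AND BAYES RISK

We now prove Theorem 1. Write $V=2^dn^2$.

### 5.1. The Upper Bound on Information

Fix $q\in[0,1)$ and put $s=\Phi(q)$. We give the learner side information $\hat\theta$ by writing
$$\Theta_\ell=\sqrt{1-v_\ell}\,\hat\Theta_\ell+\sqrt{v_\ell}\,\tilde\Theta_\ell,\qquad v_\ell=\exp(-2^{d+1-\ell}s-2^{d/2}),$$
where $\hat\theta$ and $\tilde\theta$ are independent draws from the prior. Each weight of layer $\ell$ contributes $\frac12\ln(1/v_\ell)$ to the mutual information. Therefore
$$I(\theta;\hat\theta)/V\ \leadsto\ s. \tag{6}$$

Take any fixed number of nets that are conditionally independent given $\hat\theta$, and evaluate them at the same random $x$. Given the earlier layers, their preactivations are jointly normal and are independent across units. By the law of large numbers, their joint law at a unit of layer $\ell$ tends to that of standard normals with common correlation $c_\ell$, where
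$$c_1=1-v_1,\qquad c_\ell=(1-v_\ell)\psi(c_{\ell-1}).$$

We claim that $c_{d+1}\to q$ as $d\to\infty$. By Lemma 1, the numbers $t_\ell=1-c_\ell$ satisfy
$$c\sqrt{t_{\ell-1}}\le t_\ell\le v_\ell+C\sqrt{t_{\ell-1}}.$$
As $v_\ell\le v_1^{2^{1-\ell}}$, it follows that $t_\ell\asymp v_1^{2^{1-\ell}}$, uniformly in $\ell$ and $d$. So for fixed $k$ and large $d$,
$$|\Phi(c_{d+1-k})-2^ks|\le C,\qquad\text{and hence}\qquad|\Phi(\psi^k(c_{d+1-k}))-s|\le C2^{-k}.$$
Since $\max_\ell v_\ell\to0$, uniform continuity gives $c_{d+1}-\psi^k(c_{d+1-k})\to0$. Letting $k\to\infty$ proves the claim.

The mixed moments of the forecast $\hat\pi=\Pr(y=\cdot\mid x,\hat\theta)$ are expectations of products of $Q$ over such conditionally independent nets. Consequently, in the iterated limit,
$$\hat\pi\ \text{ converges in law to }\ Q_q(\cdot\mid\sqrt q\xi). \tag{7}$$
The same moments show that this law is continuous in $q$. Thus $J$ is continuous, and the minimum defining $F$ is attained.

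For a new example $(x,y)$, define
$$\gamma_j=H(y\mid x,S_j)-H(y\mid x,\theta),\qquad \hat\gamma_j=H(y\mid x,S_j,\hat\theta)-H(y\mid x,\theta).$$
Both sequences are nonincreasing, and (7) gives $\hat\gamma_0\leadsto J(q)$. By the chain rule,
$$I(m)=\sum_{j<m}\gamma_j\le I(\theta;\hat\theta)+\sum_{j<m}\hat\gamma_j. \tag{8}$$
Together with (6), this bounds the upper limit of $I(m)/V$ by $F(\alpha)$.

*Remark.* If $\sigma$ were Lipschitz, $\psi$ would have a Lipschitz constant $b\ge1$. The choice $v_\ell=\epsilon b^{\ell-d-1}/(d+1)$ would then give $c_{d+1}\ge1-\epsilon$, at an information cost of $O(d^2n^2)$. By (8) and Pinsker's inequality, $O(d^2n^2)$ examples would suffice for any fixed accuracy.

### 5.2. The Lower Bound on Information

Let $\Pi$ be the prior conditioned on regularity. Regularity is a function of $\theta$, so $I(m)$ is at least $1-o(1)$ times the mutual information under $\Pi$. The latter is $-\mathbf E\ln Z$, where
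$$Z=\int\prod_{i=1}^m\frac{Q(y_i\mid f'(x_i))}{Q(y_i\mid f(x_i))}\,\Pi(d\theta').$$
We split this integral according to the scale at which $f'$ ceases to resemble $f$.

Fix $0<\eta<1/4$ and an integer $k\ge F(\alpha)/\eta$. For $0\le j\le k$, put
$$q_j=\Phi^{-1}(j\eta),\qquad \rho_j=1-e^{-2^dj\eta},\qquad g_j=T_{\rho_j}f,\qquad \hat Q_j=(1-\eta)Q_{q_j}+\eta/|Y|.$$
By Lemma 1, both $\psi^d(\rho_j)$ and $\psi^d(\rho_j^2)$ tend to $q_j$. By Lemma 4, therefore,
$$\langle f,g_j\rangle\leadsto q_j,\qquad \langle g_j,g_j\rangle\leadsto q_j,$$
uniformly over regular nets.

We claim that there is $\epsilon>0$ such that, for large $d$ and then large $n$, every regular pair with $|\langle f-g_j,f'\rangle|<\epsilon$ satisfies
$$\mathbf E_x\sum_y\frac{Q(y\mid f(x))\,Q(y\mid f'(x))}{\hat Q_j(y\mid g_j(x))}\le1+2\eta. \tag{9}$$

Suppose not. Lemma 4 then gives a sequence of counterexamples along which $(f,g_j,f')$ converges in law to a normal vector $(z,g,z')$. In this vector, $z$ and $z'$ are standard, and $z-g$ has variance $1-q_j$ and is independent of $(g,z')$. The integrand in (9) is bounded and almost surely continuous at the limit. Averaging over $z-g$ turns $Q(y\mid z)$ into $Q_{q_j}(y\mid g)$. So the left side of (9) tends to at most $1/(1-\eta)<1+2\eta$, which proves the claim.

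Given $\theta$, place $\theta'$ in class $j$ if $j$ is the least index with $|\langle f-g_j,f'\rangle|<\epsilon$. Place it in class $k+1$ if there is no such index. Theorem 3, applied at $\rho_{j-1}$, shows that class $j$ has $\Pi$-measure at most $e^{-V(j-2)\eta}$ for large $d$ and then large $n$. For $j\le2$ this bound is trivial.

Let $Z_j$ be the contribution of class $j$ to $Z$, and put
$$X_j=\sum_{i=1}^m\ln\frac{Q(y_i\mid f(x_i))}{\hat Q_j(y_i\mid g_j(x_i))}\quad(j\le k),\qquad X_{k+1}=0.$$
For $j\le k$, independence of the examples and (9) give
$$\mathbf E\big[Z_j\,e^{X_j+Vj\eta}\,\big|\,\theta\big]\le e^{2\eta(V+m)}.$$
This also holds for $j=k+1$, because a likelihood ratio has mean at most one. Now
$$-\ln Z\ge\min_j(X_j+Vj\eta)-\ln\sum_jZ_je^{X_j+Vj\eta},$$
so Jensen's inequality yields
$$-\mathbf E\ln Z\ge\mathbf E\min_j(X_j+Vj\eta)-2\eta(V+m)-\ln(k+2). \tag{10}$$

Given $\theta$, the summands of $X_j$ are independent and have bounded variance. For $j\le k$ their mean tends, uniformly over regular $\theta$, to the expected Kullback–Leibler divergence from $Q(\cdot\mid z)$ to $\hat Q_j(\cdot\mid g)$. This is at least $J(q_j)$, because $Q_{q_j}$ is the best forecast based on $g$.

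Dividing (10) by $V$, we find that the lower limit of $I(m)/V$ is at least
$$\min\Big\{\min_{j\le k}\big[\Phi(q_j)+\alpha J(q_j)\big],\ (k+1)\eta\Big\}-2\eta(1+\alpha)\ \ge\ F(\alpha)-2\eta(1+\alpha).$$
Letting $\eta\to0$ proves the first assertion of Theorem 1.

### 5.3. From Information to Risk

The function $F$ is concave, so it is differentiable outside a countable set. Let $\alpha$ be a point of differentiability. Every minimizer $q$ gives a line touching $F$ from above at $\alpha$, so $J(q)=F'(\alpha)$. This determines $\Phi(q)$, and hence $q$.

Use the side information of Section 5.1 for this $q$. The $\gamma_j$ are nonincreasing, and their partial sums divided by $V$ converge to $F$. Therefore $\gamma_m\leadsto F'(\alpha)=J(q)$.

For $m'=\lfloor\alpha'V\rfloor$ with $\alpha'>\alpha$, inequality (8) gives
$$I(m')\le I(\theta;\hat\theta)+m\hat\gamma_0+(m'-m)\hat\gamma_m .$$
So the lower limit of $\hat\gamma_m$ is at least $(F(\alpha')-F(\alpha))/(\alpha'-\alpha)$. Let $\alpha'\downarrow\alpha$ and use $\hat\gamma_m\le\hat\gamma_0$. It follows that $\hat\gamma_m\leadsto J(q)$ as well.

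Let $\pi$ be the conditional law of $y$ given $(x,S_m)$, and let $\pi^+$ be its conditional law given $(x,S_m,\hat\theta)$. The expected divergence from $\pi^+$ to $\pi$ is $\gamma_m-\hat\gamma_m$. The expected divergence from $\pi^+$ to $\hat\pi$ is $\hat\gamma_0-\hat\gamma_m$. Both tend to zero. By Pinsker's inequality and (7), $\pi$ converges in law to $Q_q(\cdot\mid\sqrt q\xi)$.

Finally,
$$R(m)=\mathbf E\inf_a\sum_y\pi(y)\,l(y,a),$$
and the infimum is a bounded Lipschitz function of $\pi$. This completes the proof of Theorem 1. ∎

## 6. APPLICATION TO CLASSIFICATION WITH SHARP THRESHOLDS

*Proof of Corollary 1.* The error $r(q)$ is the probability that two normals with correlation $\sqrt q$ have different signs, which is $\pi^{-1}\arccos\sqrt q$.

Let $h(z)$ be the entropy of a coin with success probability $\Pr(\zeta\le z)$. Then $J(q)=\mathbf E\,h(\xi\sqrt{q/(1-q)})$. As $t\to0$,
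$$J(1-t)\sim\kappa\sqrt t,\qquad \kappa=(2\pi)^{-1/2}\int h(z)\,dz .$$
Define $c_*=1/(\pi\kappa)$.

As $\alpha\to\infty$, we have $F(\alpha)=O(\ln\alpha)$, so $t=1-q(\alpha)$ tends to zero. Put $w=\alpha\kappa\sqrt t$. By Lemma 1, up to a term independent of $t$, the quantity being minimized is $-2\ln w+(1+o(1))w+o(1)$ as $t\to0$. Hence $w\to2$, and $\varepsilon(\alpha)\sim\sqrt t/\pi\sim2c_*/\alpha$.

Near zero, $\ln2-J(q)\asymp q$ and $\psi(q)=(2/\pi)q(1+O(q^2))$. The latter gives $\psi^k(1/2)\asymp(2/\pi)^k$. Since $\Phi\circ\psi=\Phi/2$ and $\Phi$ is increasing,
$$\Phi(q)\asymp q^\nu,\qquad \nu=\frac{\ln2}{\ln(\pi/2)}>1.$$

As $\alpha\to0$, the minimizer tends to zero, and the minimum of $\Phi(q)-\alpha(\ln2-J(q))$ is at most $-c\alpha^{\nu/(\nu-1)}$. At the minimizer this forces both $q^\nu\le C\alpha q$ and $\alpha q\ge c\alpha^{\nu/(\nu-1)}$. Thus $q(\alpha)\asymp\alpha^{1/(\nu-1)}$. The result follows from $\frac12-\varepsilon\asymp\sqrt q$. ∎

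## 7. CONCLUSION

For wide random nets with discontinuous units, the number of weights does not determine the Bayesian sample size. The precision required of the weights also matters, and the number of digits required of a layer doubles with each layer above it. Theorem 1 converts this precision into a limiting learning curve for every bounded loss on a finite outcome space.

The order of limits is a real restriction. We give no estimate of the width needed at a given depth. Haussler's bound shows that, for classification with sharp thresholds, the doubling must stop by the time $2^d$ is of order $d\log n$. We have also not treated biases, other input distributions, or the computation needed to attain the Bayes risk.

## 8. APPENDIX

Here $d$ and $D$ are fixed unless stated otherwise, and constants may depend on them.

### 8.1. Tree Tensors and the Proof of Theorem 2

For a tensor $U$ with $k$ slots over $\mathbb R^n$, let $[U]$ be the orthogonal projection of $\langle U,x^{\otimes k}\rangle$ onto the Hermite polynomials of total degree $k$. The Wick product is the bilinear operation $[U]\diamond[U']=[U\otimes U']$. We use three standard facts (Janson, 1997).

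- $\langle[U],T_\rho[U']\rangle$ is $\rho^k$ times the sum of the contractions of $U$ with $U'$ over all bijections of their slots. It is zero if the numbers of slots differ.
- The ordinary product $[U][U']$ is the sum of $[X]$ over all partial matchings of the slots of $U$ with those of $U'$, where $X$ is the corresponding contraction.
- On polynomials of bounded degree, all Gaussian $L^s$ norms with $2\le s<\infty$ are equivalent, uniformly in $n$.

Consider ordered rooted trees whose vertices are labeled by layers. The labels decrease away from the root, the leaves have label $0$, and each other vertex has an odd number of children between $3$ and $D$.

For such a tree $T$ and a unit $r$ in its root layer, define tensors recursively. If $T$ is a leaf, $E_r^T$ is the $r$th coordinate vector. Otherwise, with $T_1,\dots,T_k$ the subtrees at the root, set
$$E_r^T=U_r^{T_1}\otimes\dots\otimes U_r^{T_k}.$$
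In both cases set $U_i^T=\sum_rB_{ir}E_r^T$, summing over the root layer. The slots of these tensors are the leaves of $T$. Then
$$\bar u_i=\sum_Ta_T[U_i^T],$$
where $a_T$ has a factor $a_k$ for each vertex with $k$ children. The number of trees does not depend on $n$.

A *cluster* is the set of leaves under a vertex. A *bunch* is a nonempty union of clusters belonging to children of one vertex. A *split* is a partition of the leaves into two nonempty sets. It is *simple* if one of its sides is a bunch.

For a set $X$ of leaves, let $\|U\|_X$ be the norm of $U$ viewed as a matrix whose rows are indexed by the slots in $X$. Let $\mathcal E_X^T$ be the matrix obtained from the whole family $(E_r^T)_r$ in this way, with $r$ included in the column index. Define $\mathcal U_X^T$ likewise from $(U_i^T)_i$. Then $\|\mathcal U_X^T\|\le C\|\mathcal E_X^T\|$.

**LEMMA 6.** *For an incoherent net, with $b=n^{-0.45}$, the following hold.*

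1. *If $X$ is nonempty, then $\|\mathcal E_X^T\|\le C$. In particular, $|U_i^T|\le C$.*
2. *If $X,X^c$ is a split, then $\|U_i^T\|_X\le Cb$.*
3. *If $T$ is not a leaf and $X$ is nonempty and not a bunch, then $\|\mathcal E_X^T\|\le Cb$.*
4. *If $X,X^c$ is a split that is not simple, then $\|U_i^T\|_X\le Cb^2$.*

*Proof.* We use induction on $T$. For a leaf, $\mathcal E$ is the identity. Otherwise let $X_s$ and $\bar X_s$ be the leaves of $T_s$ inside and outside $X$, and put $\nu_s=\max_r\|U_r^{T_s}\|_{X_s}$. By induction $\nu_s\le C$, and $\nu_s\le Cb$ if $T_s$ is split. For any distinct $s,t$,
$$\|\mathcal E_X^T\|\le\|\mathcal U^{T_s}_{X_s}\|\prod_{w\ne s}\nu_w, \tag{11}$$
$$\|U_i^T\|_X\le b\,\|\mathcal U^{T_s}_{X_s}\|\,\|\mathcal U^{T_t}_{\bar X_t}\|\prod_{w\ne s,t}\nu_w. \tag{12}$$

To see (11), first apply the factors other than $s$. They form an operator that is block diagonal in $r$. Then apply $\mathcal U^{T_s}_{X_s}$, which sums over $r$. For (12), first apply the transpose of $\mathcal U^{T_t}_{\bar X_t}$, which creates the index $r$. Then apply the block diagonal operator formed by $B_{ir}$ and the factors other than $s,t$, and finally $\mathcal U^{T_s}_{X_s}$.

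Part 1 follows from (11) with $X_s\ne\emptyset$.

If a collection of at least two subtrees meets both $X$ and $X^c$, then it contains two *distinct* subtrees meeting $X$ and $X^c$ respectively. This observation and (12) give part 2.

In parts 3 and 4, some subtree $T_w$ is split. For part 3, if another subtree meets $X$, take it as $T_s$ in (11) and use $\nu_w\le Cb$. Otherwise $X=X_w$ is not a bunch of $T_w$, and we use (11) with $s=w$ and induction.

For part 4, there are at least two subtrees besides $T_w$. If together they meet both $X$ and $X^c$, choose $s,t$ among them in (12) and use $\nu_w\le Cb$. Otherwise, after exchanging $X$ and $X^c$ if necessary, $X=X_w$. Apply (12) with $s=w$, and apply part 3 to $T_w$. ∎

**LEMMA 7.** *The simple splits of a tree determine its clusters.*

*Proof.* Say that two splits *cross* if all four intersections of their sides are nonempty. A cluster and a bunch are always nested or disjoint. So the split made by a proper cluster is simple and crosses no simple split.

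Conversely, suppose that a bunch $X$ at a vertex $v$ makes a split in which neither side is a cluster. Then $X$ includes at least two children of $v$. It omits at least one child, and at least two if $v$ is the root. The union of one included child and one omitted child makes a simple split crossing this one.

Every cluster has odd size, including the set of all leaves. Hence the proper clusters are exactly the odd sides of those simple splits that cross no simple split. ∎

*Proof of Theorem 2.* Expand $\langle\bar u_i,T_\rho\bar u_j'\rangle$ over pairs of trees and bijections of their leaves.

First take the bijections induced by isomorphisms of rooted trees, disregarding order and layer labels. Such an isomorphism either matches two leaves, or consists of one of $k!$ pairings of the children at the roots together with isomorphisms of the paired subtrees. Summing these terms gives exactly the recursion (2), since $\psi_D(z)=\sum k!\,a_k^2z^k$. Their total is therefore $K_{ij}(\rho)$.

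Any other bijection fails to preserve clusters. By Lemma 7, some split is then simple for one tree and not for the other. Across a simple split, a tree tensor has rank at most $n$, because it is a sum of products indexed by the unit at the vertex defining the bunch. Its nuclear norm is thus at most $C\sqrt n$. By Lemma 6, the other tensor has operator norm at most $Cb^2$ across the same split.

The contraction is therefore at most $C\sqrt n\,b^2=Cn^{-0.4}$. There are boundedly many such terms. ∎

### 8.2. Normal Approximation and the Proof of Lemma 4

**LEMMA 8.** *Let $P$ be a sum of boundedly many terms $[U]$ of bounded positive order. Suppose $|U|\le C$ and $\|U\|_X=o(1)$ for every split of the slots. Put $v=\|P\|_2^2$. Then for each fixed $k$,*
$$\|P^{\diamond k}-H_k(P;v)\|_2=o(1),$$
*where $H_0=1$, $H_1=z$, and $H_{k+1}=zH_k-kvH_{k-1}$. Each moment of $P$ differs by $o(1)$ from that of $N(0,v)$.*

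*Proof.* Expand $P\cdot P^{\diamond k}$ over partial matchings of a tensor $U$ with $U_1\otimes\dots\otimes U_k$. The empty matchings give $P^{\diamond(k+1)}$. Those that match all of $U$ with all of one $U_s$ give $kvP^{\diamond(k-1)}$.

In any other matching, choose a factor $U_s$ with a matched slot. The slots matched between $U$ and $U_s$ form a nonempty proper subset of the slots of at least one of them. Their contraction thus has Euclidean norm $o(1)$, and the remaining contractions increase it by at most a constant factor. Hence, in $L^2$,
$$P\cdot P^{\diamond k}=P^{\diamond(k+1)}+kvP^{\diamond(k-1)}+o(1).$$
Induction and the equivalence of polynomial norms give the first claim. The second follows because $\mathbf EP^{\diamond k}=0$ for $k\ge1$. ∎

*Proof of Lemma 4.* We first check that a random net is incoherent with probability $1-o(1)$. Condition 1 is the standard bound on the norm of a Gaussian matrix.

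Given the earlier layers, an entry of $P_{\ell\lambda}$ is centered normal with variance $O(1/n)$. The same is true of the inner product of one of its rows with a given other row from the same or an earlier layer. The squared length of a row has conditional mean equal to the average squared row length of $P_{\ell-1,\lambda}$, with $P_{\lambda\lambda}=I$. By Gaussian concentration it deviates from this mean by more than $n^{-0.49}$ with superpolynomially small probability. Induction and a union bound give conditions 2 and 3.

By a binomial tail bound, every row has at most $2^{-d}n/2$ entries smaller than $2^{-d}/(4\sqrt n)$ in absolute value. This gives condition 4.

By Lemma 6, Lemma 8 applies to each $\bar u_i$, and to every bounded linear combination of $\bar u_o$, $T_\rho\bar u_o$, and $\bar u'_o$. So this triple is asymptotically jointly normal. Theorem 2 and Lemma 2 show that each $\bar u_i$ has variance $1+o(1)$. For hidden $i$ it follows that
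$$\|\bar e_i-\varphi_D(\bar u_i)\|_2=o(1),\qquad \|\varphi_D(\bar u_i)-\varphi(\bar u_i)\|_2^2=\mathbf E(\varphi_D(\zeta)-\varphi(\zeta))^2+o(1).$$
The second estimate uses convergence of moments and the almost everywhere continuity of $\varphi$.

All estimates so far are uniform over incoherent nets and over $\rho$, for each fixed $D$. Let $D=D(n)$ grow slowly enough that their errors still tend to zero, and that $|K_{ij}|\le1+1/D$. This gives part 1, and also $\|\bar e_i-\varphi(\bar u_i)\|_2=o(1)$.

We next show by induction over the hidden layers that the averages of $\|u_i-\bar u_i\|_2^2$ and $\|e_i-\bar e_i\|_2^2$ over a layer are $o(1)$. The first follows from the second in earlier layers, since $\|B\|=O(1)$. For the second, choose $i$ uniformly in the layer. Then $u_i-\bar u_i\to0$ in $L^2$, and $\bar u_i$ is asymptotically standard normal. Since $\sigma$ is bounded and almost everywhere continuous, $\varphi(u_i)-\varphi(\bar u_i)\to0$ in $L^2$.

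Put $\bar h_d=\mu\bar u_d+\sqrt{1-p}\,\bar e_d$. The induction used only the incoherence of the hidden layers, and the output weights are independent of those layers. Averaging over the output weights,
$$\mathbf E\|f-\bar u_o\|_2^2=\frac1n\,\mathbf E_x|h_d-\bar h_d|^2=o(1).$$
By Markov's inequality there is a sequence $\epsilon_n\to0$ such that, with probability $1-o(1)$, the net is incoherent and $\|f-\bar u_o\|_2\le\epsilon_n$. Call these nets regular.

Part 2 now follows from Theorem 2 and Lemma 2, because $pq+(1-p)\psi_D(q)\to\psi(q)$ uniformly on $[0,1]$. Part 3 follows from the joint normality proved above. ∎
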